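# Statistical Estimation with Strategic Data Sources When One Buyer Moves Last

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a data market in which several buyers pay the same effort-averse sources through leave-one-out contracts. With simultaneous offers, this market is known to overproduce accuracy, to leave the division of the bill undetermined, and to break down when the contracts are strongly coupled. We ask whether the contracts or the order of play are to blame. We keep the contracts, let each source choose which ones to sign, and let one buyer move last. Suppose each other buyer can estimate her own loss without bias by a non-negative combination of squared leave-one-out residuals, as she can for least squares with small leverages. Then, under an explicit condition that holds for large valuations, there is an exactly efficient equilibrium, however strong the coupling. With large valuations and a cap on early penalties, every equilibrium is efficient, and the equilibrium costs form a face of the core. For two buyers, the unbiasedness condition is then also necessary. If all buyers take turns, each bears her marginal cost.

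## I. Introduction

A firm that buys sensor readings usually cannot see how carefully they were taken. It can, however, compare each reading with a prediction made from the others and penalize the discrepancy. Cai, Daskalakis and Papadimitriou [1] showed that such contracts let a single buyer obtain the socially optimal efforts at cost.

Westenbroek, Dong, Ratliff and Sastry [2] let several buyers offer these contracts simultaneously, and found three difficulties:

1. the equilibrium penalties they derive solve a Leontief system, which has no non-negative solution once its spectral radius reaches one;
2. when a solution exists and the contracts are coupled, the sources work too hard;
3. the model does not determine who pays.

They left open whether an efficient mechanism exists for several buyers. Their later paper [3] treats general effort functions, bounded efforts and partial sharing. Wadhwa and Dong [4] showed that variational and normalized equilibria do not remove the third difficulty.

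The first two difficulties have a common cause. By making one source more accurate, a buyer improves the predictions against which her rivals score the other sources. The rivals then pay more, and she can pay less. Every buyer does this to every other. What happens if one buyer sees the others' offers before making her own?

We show that the earlier buyers then lower their penalties by exactly the amount that the last buyer will add. Each one's total penalty becomes an unbiased estimate of her own loss. For least squares, this is the heteroskedasticity-robust estimator of Hartley, Rao and Kiefer [5], studied recently by Dobriban and Su [6]. Our results are:

1. an efficient equilibrium in closed form, with no condition on the spectral radius (Theorem 1);
2. for large valuations, a description of all equilibrium outcomes and a converse (Theorem 2);
3. a unique division of the cost when all buyers take turns (Theorem 3).

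We also show that letting sources refuse contracts does not achieve this without the change of timing (Proposition 2).

Several of our ideas come from the theory of common agency. Payments that mirror the payer's own objective are the truthful contributions of Bernheim and Whinston [7], and their link with the core is studied in [8]. The closest result is that of Prat and Rustichini [9], who prove that sequential offers to one agent are efficient. That a last mover can align the interests of earlier ones goes back to Becker [10]. These results do not cover our market. Efforts are hidden, each contract has only two parameters, and each source's outside option depends on the other sources' efforts, a known cause of inefficiency [11]. Even with observable actions, several agents can prevent an efficient equilibrium [12].

Section II sets out the model, Section III proves the results, Section IV gives two examples, and Section V lists what remains open.

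## II. Mathematical formulation

### A. Data market

There are sources $\mathcal S=\{1,\dots,N\}$ and buyers $\mathcal B=\{1,\dots,M\}$, with $M\ge2$. Source $i$ reports $y_i=f(x_i)+\epsilon_i$. The noises are independent and centered, with variances $v_i=\exp(-2\alpha_ie_i)$, where $e_i\ge0$ is a hidden effort. As in [2], reports are truthful, every buyer receives the same readings whatever she pays, and all parameters other than $f$ are common knowledge.

### B. Strategic data sources

Put $\kappa_i=1/(2\alpha_i)$. Variance $z\in(0,1]$ costs effort $e_i(z)=\kappa_i\ln(1/z)$, and we write $e(v)=\sum_ie_i(v_i)$. For $D\ge0$, let

$$\Phi_i(D)=\min_{0<z\le1}\{Dz+e_i(z)\}.\tag{1}$$

The minimizer is $\nu_i(D)=\min\{1,\kappa_i/D\}$, and $\Phi_i'=\nu_i$. Thus $\Phi_i$ is increasing, concave and subadditive, with $\Phi_i(0)=0$. For $D\ge\kappa_i$ it equals $\kappa_i(1+\ln(D/\kappa_i))$. For a vector $g$, write $\Phi(g)=\sum_i\Phi_i(g_i)$.

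Let $P_i^j(v)$ be the expected payment under buyer $j$'s contract with source $i$. The sources simultaneously choose their variances and the sets $T_i\subseteq\mathcal B$ of contracts to sign. Source $i$ earns

$$\sum_{j\in T_i}P_i^j(v)-e_i(v_i).\tag{2}$$

This choice replaces the participation constraints of [2]. Refusing a contract cancels its payment rule, but the reading is still delivered. In a pure Nash equilibrium of the sources' game, each source signs all contracts with positive expected payment, refuses all with negative expected payment, and earns at least zero.

### C. Strategic data buyers

The buyers use separable estimators, so their errors are linear in $v$. As shown in [2], buyer $j$'s estimation and competition terms combine into $\gamma^j\cdot v$. We call $\gamma^j$ her *valuation*. Her cost is

$$J^j=\gamma^j\cdot v+\sum_iP_i^j(v)^+,\tag{3}$$

where $P^+=\max\{P,0\}$.

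**Assumption 1.** For all $i$ and $j$, $\gamma_i^j>0$ and $\gamma_i^M\ge\kappa_i$.

Let $\Gamma=\sum_j\gamma^j$. The social loss is $\mathcal L(v)=\Gamma\cdot v+e(v)$. Its minimum $\Phi(\Gamma)$ is attained only at $\hat v_i=\kappa_i/\Gamma_i$, and we call this outcome *efficient*. A buyer alone in the market would have cost $\Phi(\gamma^j)$.

**Definition 1** (Last-mover game). The *early* buyers $\mathcal E=\{1,\dots,M-1\}$ post contracts simultaneously. Buyer $M$ observes them, posts her own, and selects a pure Nash equilibrium of the sources' game. An *equilibrium* is a pure subgame perfect equilibrium of this game.

### D. Structure of payment contracts

We use the contracts of [1], [2]. Buyer $j$ chooses a *fee* $c_i^j\ge0$ and a *slope* $d_i^j\ge0$, and pays $c_i^j-d_i^j(y_i-\hat f^j_{-i}(x_i))^2$. Here $\hat f^j_{-i}$ is her estimator computed without reading $i$. By separability,

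$$P_i^j(v)=c_i^j-d_i^j(\Xi^jv)_i,\tag{4}$$

where $\Xi^j=(\xi^j_{i,l})$ is a non-negative matrix with unit diagonal.

**Definition 2.** A vector $d^j\ge0$ of slopes is *unbiased* for buyer $j$ if

$$(\Xi^j)^{T}d^j=\gamma^j.\tag{5}$$

Equivalently, her total penalty has mean $\gamma^j\cdot v$ for every $v$. If all her contracts are signed, her cost is then $\sum_ic_i^j$, whatever the sources do. Note that (5) implies $d^j\le\gamma^j$.

**Proposition 1.** *Suppose buyer $j$ uses least squares, with leverages $0<h_i\le h<1$. Suppose the ratios $\gamma_i^j/h_i$ differ from each other by a factor of at most $\chi$. If $\chi h\le(1-h)^2$, she has unbiased slopes.*

*Proof.* Let $\Pi$ be the hat matrix. Then $\xi^j_{i,l}=\Pi_{il}^2/(1-h_i)^2$ for $l\ne i$, and $\sum_i\Pi_{il}^2=h_l$. Choose $a$ with $ah_i\le\gamma^j_i\le\chi ah_i$ for all $i$. If $0\le d\le\gamma^j$, then

$$\sum_{i\ne l}d_i\xi^j_{i,l}\le\frac{\chi ah}{(1-h)^2}\,h_l\le\gamma^j_l.$$

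So $d\mapsto\gamma^j-(\Xi^j-I)^Td$ maps the box $[0,\gamma^j]$ into itself. By Brouwer's theorem it has a fixed point, which satisfies (5). ∎

For example, if her loss is the mean squared error at the sampled points, then $\gamma_i^j=h_i/N$, and $h\le0.38$ suffices.

## III. Results

We use the following standard facts about a submodular function $F$ on the subsets of a finite set [13], [14].

- Its minimizers are closed under intersection.
- Minimizing over some of the coordinates preserves submodularity.
- A vector $c$ satisfies $\sum_{i\in S}c_i\le F(S)-F(\emptyset)$ for all $S$, with equality for the whole set, exactly when it is a convex combination of *increment vectors*. An increment vector lists the successive increments of $F$ along an ordering of the set.

### A. The last buyer's problem

Write $d_i^T=\sum_{j\in T}d_i^j$ and $b_i^j(v)=c_i^j-d_i^j\sum_{l\ne i}\xi^j_{i,l}v_l$. A source who signs $T$ does best with variance $\nu_i(d_i^T)$, and earns

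$$U_i(T,v)=\sum_{j\in T}b_i^j(v)-\Phi_i(d_i^T).\tag{6}$$

Let $\mathcal K$ be a collection of early contracts. For $K\subseteq\mathcal K$, let $c(K)$ be the sum of the fees and let $w(K)_l=\sum_{(i,j)\in K}d_i^j\xi^j_{i,l}$. For a vector $g\ge0$, define

$$\begin{aligned}H_{\mathcal K,g}(v)&=(\gamma^M+g)\cdot v+e(v)-\sum_{(i,j)\in\mathcal K}P_i^j(v)^+\\&=\min_{K\subseteq\mathcal K}\{(\gamma^M+g+w(K))\cdot v+e(v)-c(K)\}.\end{aligned}\tag{7}$$

Its minimum over $v$ is

$$\omega(\mathcal K,g)=\min_{K\subseteq\mathcal K}\{\Phi(\gamma^M+g+w(K))-c(K)\}.\tag{8}$$

The expression in braces is submodular in $K$, since each $\Phi_i$ is concave. If $v$ minimizes $H_{\mathcal K,g}$ and $K$ attains the minimum in (7) at $v$, then

$$\kappa_i/v_i=(\gamma^M+g+w(K))_i\quad\text{for all }i.\tag{9}$$

Now let $\mathcal K$ contain all the early offers, and write $H=H_{\mathcal K,0}$. Put

$$u_i(v)=\sum_{j\in\mathcal E}P_i^j(v)^+-e_i(v_i),\qquad r_i(v)=\max_zu_i(z,v_{-i})=\max_{T\subseteq\mathcal E}U_i(T,v).$$

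Thus $r_i\ge0$ is what source $i$ can earn without the last buyer. Let $r=\sum_ir_i$. We say that $a\ge0$ *implements* $v$ if each $v_i$ maximizes $u_i(z,v_{-i})-a_iz$ over $z$.

**Lemma 1.** *Fix any early offers.*

*(a) The last buyer has an optimal reply. The outcomes of her optimal replies are the minimizers of $H+r$ among implementable $v$. Her cost is $H(v)+r(v)$, and source $i$ earns $r_i(v)$.*

*(b) Every minimizer of $H$ is implementable.*

*(c) Her optimal cost is at most $\Phi(\gamma^M)$.*

*(d) Every optimal reply has $\gamma_i^Mv_i\le Y$ for all $i$, where $Y\ge\max_i\kappa_i$ depends only on $\kappa$.*

*Proof.* (a) Take an equilibrium of the sources' game. Let $a_i=d_i^M$ if $i$ signs with $M$, and $a_i=0$ otherwise. Then $a$ implements $v$. Source $i$ earns at least $r_i(v)$, and $J^M$ equals $H(v)$ plus the sources' earnings. Hence $J^M\ge H(v)+r(v)$.

Conversely, suppose $a$ implements $v$. Take $d^M=a$, and set the fees so that $P_i^M(v)=r_i(v)-u_i(v)\ge0$. It is then an equilibrium for each source to choose $v_i$ and sign every contract with non-negative expected payment. The cost is $H(v)+r(v)$.

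Every maximizer of $u_i(z,v_{-i})-\tau z$ has the form $\nu_i(\tau+d_i^T)$ with $T\subseteq\mathcal E$. So implementing pairs $(a,v)$ satisfy $a_i\le\kappa_i/v_i$. They form a closed set, which is non-empty by (b). Since $H\to\infty$ as any $v_i\to0$, the minimum is attained.

(b) Let $v$ minimize $H$, and let $K$ attain (7) at $v$. Fix $i$. In the contracts of sources $l\ne i$, replace $(P_l^j)^+$ by $P_l^j$ if $(l,j)\in K$, and by $0$ otherwise. This gives an upper bound on $H$ that is tight at $v$. As a function of the $i$th coordinate $z$, the bound is $a_iz-u_i(z,v_{-i})$ plus a constant, where

$$a_i=\gamma_i^M+\sum_{(l,j)\in K,\ l\ne i}d_l^j\xi^j_{l,i}.$$

Hence $a$ implements $v$.

(c) Let $\zeta_i(\tau,v)\le\nu_i(\tau)$ be the smallest maximizer of $u_i(z,v_{-i})-\tau z$. The function $u_i$ has increasing differences in $z$ and $v_{-i}$, because the positive part is convex. So $\zeta_i$ is non-increasing in $\tau$ and non-decreasing in $v$ [14]. By the envelope theorem, if $a$ implements $v$, then

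$$H(v)+r(v)=\sum_i\Big[(\gamma_i^M-a_i)v_i+\int_0^{a_i}\zeta_i(\tau,v)\,d\tau\Big].\tag{10}$$

For fixed $a$, the map $v\mapsto(\zeta_i(a_i,v))_i$ is monotone and takes finitely many values. If it maps $v$ to a point below $v$, iteration therefore reaches a fixed point below $v$, which $a$ implements. Apply this with $a=\gamma^M$, starting from $(1,\dots,1)$. Then (10) is at most $\sum_i\int_0^{\gamma_i^M}\nu_i=\Phi(\gamma^M)$.

(d) Let $(a,v)$ be optimal, and put $a_i'=\max\{a_i,\gamma_i^M\}$. By the same iteration, $a'$ implements some $v'\le v$. Compare the terms of (10) at the two pairs.

If $a_i\ge\gamma_i^M$, term $i$ rises by at most $a_iv_i\le\kappa_i$. Otherwise it falls by at least

$$\int_{a_i}^{\gamma_i^M}\big(v_i-\zeta_i(\tau,v)\big)\,d\tau.$$

The integrand is at least $\max\{0,v_i-\kappa_i/\tau\}$. Put $\psi(q)=q-1-\ln q$. If $q_i=\gamma_i^Mv_i/\kappa_i>1$, then $a_i\le\kappa_i/v_i<\gamma_i^M$, and the fall is at least $\kappa_i\psi(q_i)$. Optimality gives $\kappa_i\psi(q_i)\le\sum_l\kappa_l$, which bounds $q_i$. ∎

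### B. An efficient equilibrium

Let $G=\Gamma-\gamma^M$, and define reference variances

$$\bar v_i=\frac{\Phi_i(\Gamma_i)-\Phi_i(\gamma_i^M)}{G_i}=\frac{\kappa_i}{G_i}\ln\frac{\Gamma_i}{\gamma_i^M}.$$

**Theorem 1.** *Suppose every early buyer $j$ has unbiased slopes $d^j$, and that for all $i\in\mathcal S$ and $j\in\mathcal E$,*

$$G_i\sum_{l\ne i}\xi^j_{i,l}(\bar v_l-\hat v_l)\le\Phi_i(G_i)+\Phi_i(\gamma_i^M)-\Phi_i(\Gamma_i).\tag{11}$$

*Then there is an efficient equilibrium in which every contract is signed. Early buyer $j$ posts slopes $d^j$ and fees $d_i^j(\Xi^j\bar v)_i$. The last buyer posts slopes $\Gamma-\sum_{j\in\mathcal E}d^j$. The costs are $J^j=\gamma^j\cdot\bar v$ for $j\in\mathcal E$, and $J^M=\Phi(\gamma^M)$.*

*If $M=2$ and (11) is strict, then every equilibrium is efficient and has these costs.*

Condition (11) ensures that no source profits from signing early contracts alone. If all valuations are multiplied by $t$, its left side is unchanged, while its right side grows like $\kappa_i\ln t$. It therefore holds for large valuations, whatever the matrices $\Xi^j$.

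We first prove a criterion that we will use twice. Put $F(K)=\Phi(\gamma^M+w(K))-c(K)$.

**Lemma 2.** *Suppose the early slopes are unbiased, $r(\hat v)=0$, and*

$$F(K)\ge F(\emptyset)=F(\mathcal K)\quad\text{for all }K\subseteq\mathcal K.\tag{12}$$

*Then these offers are part of an efficient equilibrium in which every contract is signed, $J^M=\Phi(\gamma^M)$, and $J^k=\sum_ic_i^k$ for $k\in\mathcal E$.*

*Proof.* By (8) and (12), $\min H=\Phi(\gamma^M)$. Since $w(\mathcal K)=G$, the set $\mathcal K$ gives the value $F(\mathcal K)=\min H$ in (7) at $\hat v$. So $\hat v$ minimizes $H$, and every early contract has non-negative expected payment there. As $r(\hat v)=0$, Lemma 1 gives an optimal reply with outcome $\hat v$ and every contract signed. Let the last buyer use this reply, and any optimal reply after other offers. The costs are as stated.

Suppose early buyer $k$ deviates and the outcome is $v$. Let $H$ and $P_i^k$ still refer to the original offers. The sources earn at least zero, so

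$$\begin{aligned}J^k+J^M&\ge(\gamma^k+\gamma^M)\cdot v+e(v)-\sum_{j\in\mathcal E\setminus\{k\}}\sum_iP_i^j(v)^+\\&=H(v)+\gamma^k\cdot v+\sum_iP_i^k(v)^+\ \ge\ \Phi(\gamma^M)+\sum_ic_i^k.\end{aligned}$$

The last step uses (5). By Lemma 1(c), $J^M\le\Phi(\gamma^M)$. Hence $J^k\ge\sum_ic_i^k$, and the deviation does not help. ∎

*Proof of Theorem 1.* For the stated fees, $c(K)=w(K)\cdot\bar v$, and $0\le w(K)\le G$. Concavity gives

$$\Phi_i(\gamma_i^M+z)\ge\Phi_i(\gamma_i^M)+z\bar v_i\qquad(0\le z\le G_i),$$

with equality at both ends. This proves (12). Next, (11) gives

$$b_i^j(\hat v)=d_i^j\Big[\bar v_i+\sum_{l\ne i}\xi^j_{i,l}(\bar v_l-\hat v_l)\Big]\le d_i^j\,\frac{\Phi_i(G_i)}{G_i}.$$

For $T\subseteq\mathcal E$ we have $d_i^T\le G_i$, so $\Phi_i(d_i^T)\ge d_i^T\Phi_i(G_i)/G_i$. Hence $r(\hat v)=0$, and Lemma 2 applies. The last buyer's slopes are those given by the proof of Lemma 1(b).

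Now let $M=2$, with (11) strict. Buyer 1 can add a small $s>0$ to the fee of each contract with positive slope while keeping $r(\hat v)=0$. Every minimizer of $F$ then contains all these contracts, so $\hat v$ is the only minimizer of $H$. It is therefore the outcome of every optimal reply, and her cost is at most $\gamma^1\cdot\bar v+Ns$.

So in any equilibrium, $J^1\le\gamma^1\cdot\bar v=\Phi(\Gamma)-\Phi(\gamma^2)$ and $J^2\le\Phi(\gamma^2)$. Since $J^1+J^2\ge\mathcal L(v)\ge\Phi(\Gamma)$, all these inequalities are equalities. ∎

In this equilibrium the last buyer is exactly as well off as she would be alone. Her payments grow like $\ln t$ when valuations are scaled by $t$, whereas the early buyers' payments stay fixed.

The next result shows that the timing is essential.

**Proposition 2.** *Suppose all buyers post simultaneously, and the sources sign everything whenever that is an equilibrium of their game. Suppose there are $i\ne q$ with $\xi^j_{i,q}>0$ for all $j$. Then no Nash equilibrium in which all contracts are signed is efficient.*

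*Proof.* Suppose one is, so that $\sum_jd^j=\Gamma$. Fix $k$, and let $r_l^k(v)=\max_{T\not\ni k}U_l(T,v)$.

Buyer $k$ may raise one slope $d_p^k$ by any non-negative amount, and reset her fees so that $U_l(\mathcal B,v)=r_l^k(v)$ for all $l$. The resulting expected payments are non-negative. Signing everything remains optimal, because for $T\ni k$ the difference $U_l(\mathcal B,v)-U_l(T,v)$ does not decrease. Her cost becomes

$$\gamma^k\cdot v+e(v)-\sum_{j\ne k}\sum_lP_l^j(v)+\sum_lr_l^k(v).$$

Taking a raise of zero shows that $U_l(\mathcal B,\hat v)=r_l^k(\hat v)$ in equilibrium. The one-sided derivative as $v_p$ falls gives

$$d_p^k\ge\gamma_p^k+\sum_{l\ne p}\ \sum_{j\notin T_l\cup\{k\}}d_l^j\xi^j_{l,p},$$

for some sets $T_l$ attaining $r_l^k(\hat v)$. Summing over $k$ shows that $d^k=\gamma^k$ for all $k$, and that all the double sums vanish. Taking $p=q$ then forces $T_i=\mathcal B\setminus\{k\}$.

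Thus source $i$ is indifferent to dropping any single contract. But $\Phi_i$ is concave, and strictly so near $\Gamma_i$. She therefore strictly gains by dropping two, a contradiction. ∎

### C. All equilibria

For the rest of this section we add one assumption.

**Assumption 2.** The valuations are $\gamma^j=t\gamma_0^j$, and early slopes are restricted to $d_i^j\le R\,\Gamma_i$, for an arbitrary fixed $R\ge1$.

"Large $t$" means that $t$ exceeds a threshold depending on $N$, $M$, $\kappa$, $\Xi$, $\gamma_0$ and $R$. Unbiased slopes always satisfy the cap.

**Theorem 2.** *The following hold for large $t$.*

*(a) Suppose every early buyer has unbiased slopes. Then every equilibrium is efficient, the sources earn zero, and each early buyer's signed contracts have unbiased slopes. The equilibrium cost vectors are exactly those with $J^M=\Phi(\gamma^M)$ and*

$$\sum_{k\in E}J^k\le\Phi\Big(\gamma^M+\sum_{k\in E}\gamma^k\Big)-\Phi(\gamma^M)\quad\text{for all }E\subseteq\mathcal E,\tag{13}$$

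*with equality for $E=\mathcal E$.*

*(b) If $G$ is not of the form $\sum_{j\in\mathcal E}(\Xi^j)^Td^j$ with all $d^j\ge0$, then no equilibrium is efficient.*

For two buyers, or for identical early buyers, exactly one of the two cases applies. The set in (a) is the face of the core of the cost game $E\mapsto\Phi(\sum_{k\in E}\gamma^k)$ on which buyer $M$ bears her stand-alone cost.

The difficulty in the proof is that the last buyer minimizes $H+r$ rather than $H$. We show that $r$ comes only from contracts that cost their owner far more than they distort the outcome.

Let $\Omega=\{v:\gamma_i^Mv_i\le Y\text{ for all }i\}$. By Lemma 1(d) and (9), it contains the outcome of every optimal reply and every minimizer of every $H_{\mathcal K,g}$. On $\Omega$ we have $(\Xi^jv)_i\le\eta$, for some $\eta=O(1/t)$. Choose $B_0$, independent of $t$, that bounds $\eta R\Gamma_i$ and also bounds $\gamma^k\cdot v$ on $\Omega$. Set

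$$B=2B_0+1,\qquad\mu=\exp(-MB/\min_i\kappa_i),\qquad\theta=\eta/\mu=O(1/t).$$

Call an early contract a *gift* if $c_i^j\ge\mu d_i^j$. Let $\Lambda(\mathcal K)$ be the total fee of the gifts in $\mathcal K$.

**Lemma 3.** *The following hold for large $t$.*

*(a) An early buyer whose offer is within $1$ of optimal posts fees of at most $B$.*

*(b) If all early fees are at most $B$, every optimal reply satisfies $H(v)\le\min H+\theta\Lambda(\mathcal K)$. If also $\Lambda(\mathcal K)=0$, then $r\equiv0$.*

*(c) For disjoint collections $\mathcal K$ and $\mathcal K'$,*
$$\omega(\mathcal K\cup\mathcal K',g)\le\omega(\mathcal K,g)-(1-\theta)\Lambda(\mathcal K').$$

*(d) Let $\mathcal K$ contain no contract of early buyer $k$, and suppose $k$ has unbiased slopes. For any $g\ge0$ and $s\in(0,1]$, she has an offer $\mathcal K'$, with fees at most $B$ and $\Lambda(\mathcal K')=0$, with the following property. At every $v$ with $H_{\mathcal K\cup\mathcal K',g}(v)<\omega(\mathcal K\cup\mathcal K',g)+s$, her cost is at most*
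$$\omega(\mathcal K,g+\gamma^k)-\omega(\mathcal K,g)+Ns.$$

*Proof.* (a) Posting zero contracts costs her at most $B_0$. A contract with fee $c$ costs her at least $c-B_0$.

(b) Let $T$ attain $r_i(v)$. Since $U_i(T,v)\ge0$, we have $\Phi_i(d_i^T)\le MB$, and hence $\nu_i(d_i^T)\ge\mu$. Dropping $j\in T$ does not help the source, so

$$c_i^j\ge b_i^j(v)\ge\Phi_i(d_i^T)-\Phi_i(d_i^T-d_i^j)\ge\mu d_i^j.$$

Thus only gifts enter $r$. If their fees are zero, so are their slopes, and $r\equiv0$. For a gift, $b_i^j$ varies over $\Omega$ by at most $\eta d_i^j\le\theta c_i^j$. So $r$ varies over $\Omega$ by at most $\theta\Lambda(\mathcal K)$. Now compare the reply with a minimizer of $H$, which is implementable by Lemma 1(b).

(c) On $\Omega$, a gift pays at least $(1-\theta)$ times its fee. Evaluate $H_{\mathcal K\cup\mathcal K',g}$ at a minimizer of $H_{\mathcal K,g}$.

(d) Fix unbiased slopes $d=td_0$, with $d_0$ independent of $t$. For $S\subseteq\mathcal S$, let

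$$\varphi(S)=\min_v\Big\{H_{\mathcal K,g}(v)+\sum_{i\in S}d_i(\Xi^kv)_i\Big\}.$$

By (8), $\varphi$ is a partial minimum of a submodular function, so it is submodular. Also $\varphi(\emptyset)=\omega(\mathcal K,g)$ and $\varphi(\mathcal S)=\omega(\mathcal K,g+\gamma^k)$. Let $\tilde c$ be an increment vector of $\varphi$. The minimizers defining $\varphi$ lie in $\Omega$, so $0\le\tilde c_i\le\eta d_i\le B_0$.

Offer slope $d_i$ and fee $\tilde c_i+s$ to each of the $n$ sources with $d_i>0$. Offer the zero contract to the rest. The fees are at most $B$ and the positive slopes grow with $t$, so $\Lambda(\mathcal K')=0$.

Including all these contracts in (7) gives $\omega(\mathcal K\cup\mathcal K',g)\le\varphi(\emptyset)-ns$. Suppose one of them has negative expected payment at $v$, and let $S$ index those that do not. Then

$$H_{\mathcal K\cup\mathcal K',g}(v)\ge\varphi(S)-\sum_{i\in S}\tilde c_i-(n-1)s\ge\varphi(\emptyset)-(n-1)s.$$

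This is excluded by the hypothesis on $v$. So all her expected payments are non-negative, and by (5) her cost is the sum of her fees, $\varphi(\mathcal S)-\varphi(\emptyset)+ns$. ∎

*Proof of Theorem 2.* Take an equilibrium with early offers $\mathcal K$, signed subset $K$ and outcome $v$. By Lemma 3(a), $\Lambda=\Lambda(\mathcal K)\le NMB$, so $\theta\Lambda=O(1/t)$.

(a) Let $\mathcal K^k$ be buyer $k$'s offers, and let $\mathcal K^{-k}$ be the other early offers. Put

$$m_k=\omega(\mathcal K^{-k},\gamma^k)-\omega(\mathcal K^{-k},0).$$

Buyer $k$ can deviate to the offer of Lemma 3(d), with $g=0$ and any $s\in(\theta\Lambda,1]$. By Lemma 3(b), the reply satisfies the hypothesis on $v$ there. Hence

$$J^k\le m_k+N\theta\Lambda.\tag{14}$$

On the other hand, Lemma 3(b) and (c) give

$$J^k=H_{\mathcal K^{-k},\gamma^k}(v)-H(v)\ge m_k+(1-\theta)\Lambda(\mathcal K^k)-\theta\Lambda.\tag{15}$$

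Combining these and summing over $k$ gives $(1-\theta)\Lambda\le M(N+1)\theta\Lambda$. For large $t$, this forces $\Lambda=0$.

It follows that $r\equiv0$, the sources earn zero, and $v$ minimizes $H$. Moreover, (14) and (15) are equalities. So for each $k$, the point $v$ also minimizes $H_{\mathcal K^{-k},\gamma^k}$, and $\omega(\mathcal K^{-k},0)=\omega(\mathcal K,0)$. Applying (9) to both minimizations gives

$$\gamma^M+w(K)=\gamma^M+\gamma^k+w(K\setminus\mathcal K^k).$$

Thus $w(K\cap\mathcal K^k)=\gamma^k$, which says that $k$'s signed slopes are unbiased. Then $w(K)=G$, and (9) gives $v=\hat v$.

The equality $\omega(\mathcal K^{-k},0)=\omega(\mathcal K,0)$ says that $F$ has a minimizer containing no contract of $k$. Intersecting these minimizers over $k$ shows that $\emptyset$ minimizes $F$. Hence $J^M=\min H=\Phi(\gamma^M)$. Also $J^k=c(K\cap\mathcal K^k)$. So (13) is the inequality $F\ge F(\emptyset)$, applied to the signed contracts of the buyers in $E$. It is tight for $E=\mathcal E$, because $K$ minimizes $F$.

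Conversely, fix unbiased slopes and an ordering of $\mathcal E$. List the contracts buyer by buyer, and take as fees the increments of $K\mapsto\Phi(\gamma^M+w(K))$. These fees satisfy (12) and $0\le c_i^j\le\eta d_i^j$. Their totals by buyer form the increment vector of the right side of (13) for that ordering.

Convex combinations over orderings keep both properties and produce every vector allowed by (13). Since $\eta<\mu$, they have $\Lambda=0$, and so $r\equiv0$. Lemma 2 now gives the required equilibrium.

(b) Put $g=\gamma^M+w(K)$. By (7), (8) and Lemma 3(b),

$$\sum_i\kappa_i\psi(g_iv_i/\kappa_i)=g\cdot v+e(v)-\Phi(g)\le H(v)-\min H=O(1/t).$$

Suppose efficient equilibria exist for arbitrarily large $t$. Along them $g_i/\Gamma_i\to1$, so $w(K)/t$ converges to the fixed vector $G/t$. But $w(K)/t$ lies in the cone generated by the rows of the early matrices $\Xi^j$. This cone is finitely generated and hence closed, so it contains $G$. That contradicts the hypothesis. ∎

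### D. Taking turns

With three or more buyers, (13) still leaves some freedom in who pays. A complete order of play removes it.

Let buyers $1,\dots,M$ post in that order, each seeing all earlier offers. In an *$\varepsilon$-equilibrium*, the last buyer always replies optimally. After every history, each early buyer's offer is within $\varepsilon$ of optimal, given the later buyers' strategies. Costs are non-negative, so backward induction gives an $\varepsilon$-equilibrium for every $\varepsilon>0$.

Define the marginal costs

$$m_k^*=\Phi(\gamma^k+\dots+\gamma^M)-\Phi(\gamma^{k+1}+\dots+\gamma^M),\qquad m_M^*=\Phi(\gamma^M).$$

**Theorem 3.** *Suppose every early buyer has unbiased slopes. There is a constant $A=A(N,M)$ such that, for large $t$ and $0\le\varepsilon\le1/A$, every $\varepsilon$-equilibrium satisfies*

$$\mathcal L(v)\le\Phi(\Gamma)+A\varepsilon,\qquad|J^k-m_k^*|\le A\varepsilon\quad\text{for all }k.$$

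*Proof.* Let $g^k=\gamma^k+\dots+\gamma^{M-1}$ and $g^M=0$. Let $A_M=1$ and $A_k=(N+1)A_{k+1}+1$. Consider any offers $\mathcal K$ of buyers $1,\dots,k-1$ with fees at most $B$, and put $\Delta=\theta\Lambda(\mathcal K)+\varepsilon$. We show by downward induction on $k$ that the continuation outcome satisfies

$$H_{\mathcal K,g^k}(v)\le\omega(\mathcal K,g^k)+A_k\Delta.\tag{16}$$

For $k=M$, this is Lemma 3(b).

For $k<M$, buyer $k$ can use the offer of Lemma 3(d), with $g=g^{k+1}$ and $s$ slightly above $A_{k+1}\Delta$. This $s$ is below $1$ for small $\varepsilon$ and large $t$. The offer leaves $\Lambda$ unchanged, so the induction hypothesis gives

$$J^k\le\omega(\mathcal K,g^k)-\omega(\mathcal K,g^{k+1})+NA_{k+1}\Delta+\varepsilon.\tag{17}$$

Her actual offer $\mathcal K'$ has fees at most $B$, by Lemma 3(a). Write $\Lambda'=\Lambda(\mathcal K')$. The induction hypothesis, Lemma 3(c) and (17) give

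$$\begin{aligned}H_{\mathcal K,g^k}(v)&=J^k+H_{\mathcal K\cup\mathcal K',g^{k+1}}(v)\\&\le J^k+\omega(\mathcal K,g^{k+1})-(1-\theta)\Lambda'+A_{k+1}(\Delta+\theta\Lambda')\\&\le\omega(\mathcal K,g^k)+A_k\Delta-\Lambda'/2,\end{aligned}$$

once $(A_{k+1}+1)\theta\le1/2$. This proves (16), and also shows that $\Lambda'\le2A_k\Delta$.

For $k=1$, (16) is the claimed bound on $\mathcal L$. Applying $\Lambda'\le2A_k\Delta$ successively along the path of play gives $\Delta=O(\varepsilon)$ at every stage, with constants depending only on $N$ and $M$.

Next, take a set attaining $\omega(\mathcal K,g^{k+1})$ in (8), and use it to bound $\omega(\mathcal K,g^k)$. Concavity gives $\omega(\mathcal K,g^k)-\omega(\mathcal K,g^{k+1})\le m_k^*$. So (17) yields $J^k\le m_k^*+O(\varepsilon)$, and Lemma 1(c) yields $J^M\le m_M^*$. Since $\sum_kJ^k\ge\Phi(\Gamma)=\sum_km_k^*$, the matching lower bounds follow. ∎

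If every buyer has unbiased slopes and the order is drawn uniformly at random, the expected costs are therefore within $A\varepsilon$ of the Shapley value of the cost game.

## IV. Examples: Many firms and two firms

**Estimating a mean.** Let every buyer use the sample mean of $N\ge2$ readings, with $\kappa_i=\kappa$ and $\gamma_i^j=g\ge2\kappa$. Then $\xi^j_{i,l}=1/(N-1)^2$ for $l\ne i$.

For $M<N$, the Leontief system of [2] gives slopes $g(N-1)/(N-M)$. For $M\ge N$, it has no non-negative solution.

The unbiased slopes are $g(N-1)/N$, so each early buyer's total penalty is $Ng$ times the usual unbiased sample variance. Condition (11) reads

$$\frac{\ln M-1+1/M}{N-1}\le1+\ln\frac{(M-1)g}{M\kappa}.$$

The right side is at least $1$. Hence Theorem 1 gives an efficient equilibrium for every $M\le\exp(N-1)$.

For instance, take $N=10$ and $g=2\kappa$. With nine buyers, the Leontief solution buys nine times the efficient precision. Its social loss is $5.20\kappa$ per source, against an optimum of $3.89\kappa$. With ten buyers there is no such solution. With a last mover, the optimum is attained for any number of buyers up to 8103.

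**Fitting a line.** In the two-firm example of [2], the sources sit at $x_1=x\in[-1,1)$ and $x_2=1$, and the test point is uniform on $[-1,1]$. We take the coupling coefficients given there:

$$\xi_{1,2}=\frac{(1+x)^2}{4},\qquad\xi_{2,1}=\frac{(1+x)^2}{(1+x^2)^2}.$$

Integrating the squared interpolation weights gives $\gamma^j\propto(4,\,1+3x^2)$. (The formula in [2] has these two entries interchanged.)

Since $\xi_{1,2}\xi_{2,1}<1$, unbiased slopes exist exactly when $\gamma_2\ge\xi_{1,2}\gamma_1$ and $\gamma_1\ge\xi_{2,1}\gamma_2$. The first inequality reduces to $x(x-1)\ge0$, and the second holds whenever $x\le0$. So, for fixed $x$ and large $t$ under Assumption 2, every equilibrium is efficient if $x\le0$, and none is efficient if $x>0$.

## V. Closing remarks

When sources may refuse contracts and one buyer moves last, leave-one-out contracts can be exactly efficient, with no subsidy and no third party. For large valuations, what matters is whether the early buyers can estimate their own losses without bias using non-negative weights. The spectral radius plays no role.

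Three questions remain open. First, for three or more buyers, our statements about all equilibria use Assumption 2, and the threshold on $t$ given by the proof is very large. We do not know whether the cap on slopes can be removed. Second, for three or more buyers taking turns, we prove the existence of $\varepsilon$-equilibria but not of exact ones. Third, when unbiased slopes do not exist, we have not settled the existence of equilibria or the size of the loss.

## References

[1] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," *Conference on Learning Theory*, 2015.

[2] T. Westenbroek, R. Dong, L. J. Ratliff, and S. S. Sastry, "Statistical estimation with strategic data sources in competitive settings," arXiv:1704.01195, 2017.

[3] T. Westenbroek, R. Dong, L. J. Ratliff, and S. S. Sastry, "Competitive statistical estimation with strategic data sources," *IEEE Transactions on Automatic Control*, 2020; arXiv:1904.12768.

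[4] S. Wadhwa and R. Dong, "Failure of equilibrium selection methods for multiple-principal, multiple-agent problems with non-rivalrous goods: An analysis of data markets," arXiv:2004.00196, 2020.

[5] H. O. Hartley, J. N. K. Rao, and G. Kiefer, "Variance estimation with one unit per stratum," *Journal of the American Statistical Association*, vol. 64, 1969.

[6] E. Dobriban and W. J. Su, "Robust inference under heteroskedasticity via the Hadamard estimator," arXiv:1807.00347, 2018.

[7] B. D. Bernheim and M. D. Whinston, "Menu auctions, resource allocation, and economic influence," *Quarterly Journal of Economics*, vol. 101, 1986.

[8] D. Laussel and M. Le Breton, "Conflict and cooperation: The structure of equilibrium payoffs in common agency," *Journal of Economic Theory*, vol. 100, 2001.

[9] A. Prat and A. Rustichini, "Sequential common agency," discussion paper, Center for Economic Research, Tilburg University, 1998.

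[10] G. S. Becker, "A theory of social interactions," *Journal of Political Economy*, vol. 82, 1974.

[11] I. Segal, "Contracting with externalities," *Quarterly Journal of Economics*, vol. 114, 1999.

[12] A. Prat and A. Rustichini, "Games played through agents," *Econometrica*, vol. 71, 2003.

[13] L. S. Shapley, "Cores of convex games," *International Journal of Game Theory*, vol. 1, 1971.

[14] D. M. Topkis, *Supermodularity and Complementarity*. Princeton University Press, 1998.
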